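# Asymmetric Losses Abandon Classes: Partial Neural Collapse under AMSE and Joint Asymmetric Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An asymmetric loss makes the clean label the best prediction for each input taken separately. We ask which representation is best when the features of all $K$ classes are learned together with weight decay. For cross entropy and its standard variants, the answer on balanced data is a regular simplex on all classes. We show that this fails for the Asymmetric Mean Square Error (AMSE) and for the mean absolute error, even with clean labels. In the unconstrained features model with an unpenalized bias and small weight decay, the global minimizers form an exact simplex on $m$ classes and give the other classes probability zero. We determine $m$, including its leading constant. For AMSE with exponent $q$, increasing the weight decay lowers $m$ from $K$ to order $(K\log K)^{1/q}$. It then jumps to zero at a sharp threshold. Adding normalized cross entropy, as in the Joint Asymmetric Loss, does not restore the full simplex, because the optimum neutralizes that term by misclassifying a class with extreme confidence.

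## 1. Introduction

Robust losses are a simple defense against noisy labels. Symmetric losses [1] and asymmetric losses [2] are provably noise-tolerant, but they often underfit. Wang et al. [3] introduced the passive asymmetric loss AMSE, $\frac1K\|a\mathbf e_y-f\|_q^q$. They combined it with Normalized Cross Entropy (NCE) [4] to form the Joint Asymmetric Loss (JAL), and they display well-separated learned features.

Their theory concerns one prediction at a time. Learned features, however, share a classifier and a norm budget. *Which classes does an asymmetric loss find worth learning?*

A bounded loss offers a bounded reward $c$ for learning a class. Under normalized weight decay $\mu$, separating that class from $m$ competitors costs about $\mu\log m$, while the bias can remove competitors for free. Abandoning classes may therefore pay. The passive term of AMSE resists this, since it penalizes concentrated predictions on the abandoned inputs. For $\mu=\xi/\log K$ and $K\to\infty$, the outcome is as follows.

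| Classes learned | $\xi<c$ | $c<\xi<qc$ | $\xi>qc$ |
|---|---|---|---|
| Active loss, such as MAE | $K$ | $K^{c/\xi+o(1)}$ | $K^{c/\xi+o(1)}$ |
| AMSE with exponent $q$ | $K$ | $K^{c/\xi+o(1)}$ | $0$ |

Our contributions are the following.

- We identify the global minimizers for AMSE and for smooth convex active losses. They break the symmetry between balanced classes (Theorem 4.1).
- We locate a sharp discontinuous transition that is caused by the passive term and governed by $q$.
- We show that, in the regime of the table, no fixed weight on NCE recovers a positive fraction of the classes. Moreover, JAL misclassifies a class even when AMSE alone learns them all (Theorem 4.2).

## 2. Related Work

Underfitting of robust losses is usually attributed to small gradients [5, 6]. Staats et al. [6] describe how this difficulty grows with the number of classes. The obstruction found here lies in the global minimizer, so better optimization cannot remove it.

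Neural collapse [7] is the convergence of last-layer features to a simplex equiangular tight frame (ETF). It has been established for cross entropy in the unconstrained features model [8, 9, 10]. The closest general result is due to Zhou et al. [11]. They prove it for all losses with a contrastive property, including focal loss and label smoothing, and suggest that noise-robust losses may behave similarly. The losses studied here do not. There is no conflict with their theorem: MAE, for example, violates the uniqueness clause of their property when $K\ge3$.

Departures from the full simplex are known under class imbalance [12, 13] and with additional layers [14]. In particular, Hong and Ling [13] find a simplex on the majority classes for imbalanced cross entropy. On balanced data, their minimizer is either the full simplex or zero. Nguyen et al. [15] study how memorizing noisy labels spreads the features. Our effect requires no imbalance, depth or memorization.

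Inequality (8) below is the standard tool of [9, 10]. The main new ingredient is its weighted version in Lemma 4.4, which accounts for partly suppressed classes.

## 3. Preliminary

**Losses.** For a probability vector $f$, we consider
$$L(f,y)=A(f_y)+\kappa\sum_{j\ne y}f_j^q ,$$
where $A\in C^2[0,1]$ is convex and decreasing, $\kappa\ge0$ and $q>1$. AMSE multiplied by $K$ is the case $A(z)=(a-z)^q$, $\kappa=1$, with $a>1$. Active losses have $\kappa=0$. For example, $A(z)=1-z$ gives MAE up to scale.

**Label Noise Model.** Fix a symmetric noise rate $\eta\ge0$, and put $\bar\eta=\eta/(K-1)$ and $\lambda=1-\eta-\bar\eta$. Up to a constant, the expected loss of an input with clean label $y$ is
$$R(f,y)=\chi(f_y)+\sum_{j\ne y}\psi(f_j)=\phi(f_y)+\sum_j\psi(f_j),$$
where
$$\begin{aligned}
\chi(z)&=(1-\eta)(A(z)-A(0))-\bar\eta A'(0)z+\kappa\eta z^q,\\
\psi(z)&=\bar\eta\,(A(z)-A(0)-A'(0)z)+\kappa(1-\bar\eta)z^q,\\
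\phi(z)&=\chi(z)-\psi(z)=\lambda\,(A(z)-A(0)-\kappa z^q).
\end{aligned}$$
Set $c=-\chi(1)$ and $g=-\chi'(1)$. **We assume $g>0$.** For AMSE,
$$g=q\big[(1-\eta)(a-1)^{q-1}-\bar\eta a^{q-1}-\eta\big],$$
so this is the strict form of the asymmetric condition in [3, Theorem 4.1].

Since $g$ is nondecreasing in $K$, it is bounded away from zero over the admissible $K$. Also $c\ge g$ and $\lambda>0$. The functions $\chi$ and $\psi$ are convex and vanish at $0$. We have $\chi'\le-g$ and $-O(1)\le\phi'\le0$, and
$$\kappa(1-\bar\eta)z^q\le\psi(z)\le\kappa z^q+O(z^2/K),\qquad 0\le\psi'(z)\le q\kappa z^{q-1}+O(z/K).\tag{1}$$

**Unconstrained Features Model.** Class $k$ has a classifier vector $w_k$ and a feature $h_k$ in $\mathbb R^d$, with $d\ge K$. We encode the unpenalized bias $b$ by $\pi=\operatorname{softmax}(b)$. We allow $\pi_j=0$, which corresponds to $b_j\to-\infty$. Write
$$f_{jk}=\frac{\pi_je^{\langle w_j,h_k\rangle}}{\sum_i\pi_ie^{\langle w_i,h_k\rangle}},\qquad p_k=f_{kk},\qquad P_k=\sum_j\psi(f_{jk}),\qquad E_k=\frac{|w_k|^2+|h_k|^2}2 .$$
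With $R_k=R(f_{\cdot k},k)=\phi(p_k)+P_k$, the objective is
$$J=\sum_{k=1}^K(R_k+\mu E_k).$$
It is continuous and coercive in the vectors, so it attains its minimum.

The usual model has $n$ samples per class and weight decays $\lambda_W,\lambda_H$. After rescaling, its objective is an average of $n$ copies of $J/K$ that share the classifier, with $\mu=K\sqrt{n\lambda_W\lambda_H}$. Its minimizers minimize every copy, so it suffices to study $J$.

**Definition 3.1.** An *$m$-ETF* is a configuration with a set $S$ of $m$ classes such that:

- $\pi$ is uniform on $S$;
- $w_k=h_k$ for all $k$, and these vectors vanish outside $S$;
- $\langle w_j,w_k\rangle=s(\mathbb 1_{j=k}-1/m)$ for $j,k\in S$ and some $s>0$.

The *trivial configuration* has all vectors zero and $\pi$ uniform on all classes. Its value is $J_0=K\phi(1/K)+K^2\psi(1/K)$.

**Asymptotics.** We consider any sequence of pairs $(K,\mu)$ with $\mu\to0$, keeping $A,\kappa,q,\eta$ fixed. Statements hold far enough along the sequence, and error terms are uniform in all other variables. Define
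$$M=\frac\mu g\,e^{c/\mu-1},\qquad \rho=\frac{\kappa K}{\mu M^q}.$$
Note that $\mu M^\epsilon\to\infty$ for every $\epsilon>0$.

## 4. Methodology

We first compute the value of an $m$-ETF and then bound the value of an arbitrary minimizer from below. We apply these results to AMSE and then to JAL.

### 4.1 The Cost of Learning $m$ Classes

**Lemma 4.1.** *Every global minimizer satisfies $g\,p_k(1-p_k)\le\mu$ for all $k$.*

*Proof.* Given $Z=(\langle w_j,h_k\rangle)$, the least value of $\sum_kE_k$ is the nuclear norm of $Z$ [16, Lemma 5.1]. Increasing $Z_{kk}$ increases this norm at rate at most one. It changes only $R_k$ among the losses, at rate
$$p_k(1-p_k)\chi'(p_k)-p_k\sum_{j\ne k}f_{jk}\psi'(f_{jk})\le-g\,p_k(1-p_k).$$
Optimality gives the claim. ∎

At a minimizer, call $S=\{k:p_k>1/2\}$ the *learned* classes, and let $m=|S|$. Then $p_k\ge1-2\mu/g$ on $S$, and $p_k\le2\mu/g$ outside $S$.

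Fix a constant $C_0\ge\max(1,2/g)\sup|\phi'|$ and let $D=2C_0+2$. Split the unlearned classes into
$$B=\{k\notin S:E_k>D\},\qquad Q=\{k\notin S:E_k\le D\},$$
of sizes $\ell$ and $N$. Then
$$\phi(p_k)+\mu E_k\ge2\mu\quad(k\in B),\qquad\qquad\sum_{i\in Q}p_i\le e^{4D}.\tag{2}$$
The second bound holds because $|\langle w_j,h_i\rangle|\le2D$ for $i,j\in Q$, so that $p_i\le e^{4D}\pi_i/\pi(Q)$ whenever $\pi_i>0$.

For $m\ge2$ and $0<\zeta\le\mu$, define
$$r_m(p)=\chi(p)+(m-1)\psi\Big(\frac{1-p}{m-1}\Big),\qquad G_m(\zeta)=\min_{1/2\le p<1}\Big\{r_m(p)+\zeta\log\frac{(m-1)p}{1-p}\Big\}.$$
Put $r_1=\chi$, $G_1=-c$ and $U_0=0$, and let
$$U_m=m\,G_m\Big(\mu\frac{m-1}m\Big),\qquad V_m=U_m+(K-m)\,m\,\psi(1/m).$$
For $m\ge2$, the value $V_m$ is attained by the $m$-ETF with $s=\log\frac{(m-1)p}{1-p}$ at the optimal $p$.

We approximate $U_m/m$ by $u(m)$, where
$$u(x)=-c+\mu\frac{x-1}x\log\frac{egx}\mu=\mu\log\frac xM-\frac\mu x\log\frac{egx}\mu .\tag{3}$$
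Since $\mu\log(egx/\mu)=c+\mu\log(x/M)$, for $x\ge m\ge1$ we have
$$u'(x)\ge\frac\mu x,\qquad 0\le\frac{\mu m}x\log\frac{egx}\mu\le c+\frac{\mu m}M .\tag{4}$$

**Lemma 4.2.** *The minimizer defining $G_m(\zeta)$ is unique, and*
$$G_m(\zeta)=-c+\zeta\log\frac{eg(m-1)}\zeta+\varepsilon_m(\zeta),\tag{5}$$
*where $\varepsilon_m(0)=0$ and $\varepsilon_m$ is $o(1)$-Lipschitz. Moreover,*
$$U_m=m\,u(m)+o(\mu m)\qquad(m\ge1),\tag{6}$$
$$U_{m+1}-U_m\le\mu\Big(\log\frac{e(m+2)}M+o(1)\Big)\qquad(m\ge0).\tag{7}$$

*Proof.* The function being minimized is strictly convex on $[1/2,1)$, and $r_m'\le-g$. Its minimizer solves $|r_m'(p)|\,p(1-p)=\zeta$. Hence $1-p=O(\mu)$, $|r_m'(p)|=g+o(1)$, and $(1-p)/p=(1+o(1))\zeta/g$.

The envelope theorem gives $G_m'(\zeta)=\log(g(m-1)/\zeta)+o(1)$. Integrating from $G_m(0+)=-c$ proves (5), and (6) follows.

For $m\ge2$, use the optimal $p$ of $U_m$ as a candidate for $U_{m+1}$. Convexity of $\psi$ gives $r_{m+1}\le r_m$, so
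$$U_{m+1}-U_m\le r_m(p)+\mu\log\frac{mp}{1-p}+\mu\le-c+2\mu+\mu\log\frac{gm^2}{\mu(m-1)}+o(\mu).$$
This implies (7), because $m^2/(m-1)\le m+2$. The cases $m=0,1$ follow from $U_1=-c$ and (6). ∎

**Lemma 4.3.** *If a global minimizer has $m\ge2$ and $\pi$ is supported on $S$, then it is an $m$-ETF.*

*Proof.* Let $S$ be any set of $m\ge2$ classes on which $\pi>0$, and let $\bar w$ be the mean of its classifier vectors. The inequality $|x|^2+|y|^2\ge2\langle x,y\rangle$ and Jensen's inequality give
$$\sum_{k\in S}E_k\ge\sum_{k\in S}\langle w_k-\bar w,h_k\rangle=\frac1m\sum_{j,k\in S}\log\frac{p_k}{f_{jk}}\ge\frac{m-1}m\sum_{k\in S}\log\frac{(m-1)p_k}{1-p_k}.\tag{8}$$
Under the hypothesis, Jensen's inequality also gives $R_k\ge r_m(p_k)$ on $S$ and $R_k\ge m\psi(1/m)$ outside $S$. Thus $J\ge V_m$, and every step must be an equality.

It follows that $E_k=0$ outside $S$, that $\bar w=0$, and that $w_k=h_k$. On $S$, all the $p_k$ coincide, and so do all the $f_{jk}$ with $j\ne k$. Hence $\log\pi_j+\langle w_j,w_k\rangle=s\mathbb 1_{j=k}+t_k$ on $S$, for some $s>0$ and numbers $t_k$. Averaging over $k$ shows that $\pi$ is uniform on $S$. Averaging over $j$ then gives the required Gram matrix. ∎

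### 4.2 The Effective Number of Competitors

An unlearned class may keep some probability. This lowers the passive loss on abandoned inputs but raises the cost of the learned classes. We measure both effects with the same weights.

Take a global minimizer with $m\ge1$. Choose $j\in Q$ minimizing $P_j+\frac\mu2|h_j|^2$ and put $h=h_j$. If $Q$ is empty, put $h=0$. Let $\nu$ be the prediction at the feature $h$, and let $\tau$ be the geometric mean of $(\nu_k)_{k\in S}$. Define
$$\theta_i=\begin{cases}1&i\in S,\\ \min(1,\nu_i/\tau)&i\in Q,\\ 0&i\in B,\end{cases}\qquad\Theta=\sum_i\theta_i=m+t,\qquad X=\Theta+\ell\le K,$$
$$\bar w=\frac1\Theta\sum_i\theta_iw_i,\qquad P=\sum_i\psi(\nu_i),\qquad Y=\sum_i\theta_i\log\frac{\nu_i}{\theta_i\tau}=\sum_{i\in Q}\log^+\frac{\nu_i}\tau\ge0 .$$
Terms with zero weight are omitted from logarithmic sums.

**Lemma 4.4.** *There is a set of at least $m$ classes on which $\nu$ has mean at least $1/X$. In particular, $P\ge m\psi(1/X)$. Moreover,*
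$$\begin{aligned}J\ge{}&U_m+m[u(\Theta)-u(m)]-o(\mu)\frac{mt}\Theta+NP+\sum_{i\in Q}\phi(p_i)\\&+\mu\Big(2\ell+\frac\Theta2|\bar w|^2+\frac m\Theta Y\Big).\end{aligned}\tag{9}$$

*Proof.* Let $\bar\nu$ be the mean of $\nu$ on $I=S\cup\{i:\nu_i\ge\tau\}$. Then $\bar\nu\ge\tau$, and
$$1\le\bar\nu\Big(|I|+\sum_{i\notin I}\nu_i/\tau\Big)\le\bar\nu X .$$
This proves the first claim.

For (9), we first bound the norms. Since $0\le\theta_i\le1$ and $\sum_i\theta_i(w_i-\bar w)=0$,
$$\begin{aligned}
\sum_{k\in S}E_k+\frac12\sum_{i\in Q}\big(|w_i|^2+|h|^2\big)
&\ge\frac\Theta2|\bar w|^2+\sum_{k\in S}\langle w_k-\bar w,h_k\rangle+\sum_{i\in Q}\theta_i\langle w_i-\bar w,h\rangle\\
&=\frac\Theta2|\bar w|^2+\sum_{k\in S}\langle w_k-\bar w,h_k-h\rangle\\
&=\frac\Theta2|\bar w|^2+\frac m\Theta Y+\frac1\Theta\sum_{k\in S}H_k .
\end{aligned}\tag{10}$$
Here $H_k=\sum_i\theta_i\log(\theta_ip_k/f_{ik})$, and the last step uses $\langle w_k-w_i,h_k-h\rangle=\log\frac{p_k\nu_i}{f_{ik}\nu_k}$.

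Fix $k\in S$. Put $\delta=\sum_{i\notin S}f_{ik}$ and $\hat p=p_k/(1-\delta)$, so that $\hat p=1-O(\mu)$. Apply Jensen's inequality on $S\setminus\{k\}$, and then the tangent bounds for $\chi$ and $\psi$. This gives
$$R_k\ge r_m(\hat p)+g\hat p\delta-(1-\hat p)\psi'(1)\delta= r_m(\hat p)+(g-o(1))\delta .$$
The log-sum inequality, applied separately to $S\setminus\{k\}$ and to $Q$, gives
$$H_k\ge(m-1)\log\frac{(m-1)\hat p}{1-\hat p}+t\log\frac{tp_k}\delta .$$
Use $\log p_k=o(1)$, minimize over $\hat p$ and $\delta$ separately, and apply (5):
$$\begin{aligned}
R_k+\frac\mu\Theta H_k&\ge G_m\Big(\mu\frac{m-1}\Theta\Big)+\frac{\mu t}\Theta\Big(\log\frac{eg\Theta}\mu-o(1)\Big)\\
&\ge\frac{U_m}m+u(\Theta)-u(m)-o(\mu)\frac t\Theta .
\end{aligned}$$
Sum this over $S$. By the choice of $h$, $\sum_{i\in Q}(P_i+\frac\mu2|h_i|^2)\ge N(P+\frac\mu2|h|^2)$. Combining these bounds with (2) and (10) proves (9). ∎

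Using (2)–(4), (6) and $m\log(X/\Theta)\le\ell$, we obtain the coarser bound
$$J\ge\mu m\Big(\log\frac XM-o(1)\Big)+Nm\,\psi(1/X)+\mu\ell+\frac{\mu\Theta}2|\bar w|^2-O(1).\tag{11}$$

### 4.3 Global Minimizers of AMSE

Let $x_\rho$ minimize the strictly convex function $\Phi_\rho(x)=x\log x+\rho x^{1-q}$ on $(0,\infty)$. For $\rho>0$,
$$\min_{x>0}\,(\log x+\rho x^{-q})=\tfrac1q\log(eq\rho).\tag{12}$$
Thus $\Phi_\rho(x_\rho)<0$ exactly when $\rho<1/(eq)$. Stationarity gives $\Phi_\rho(x_\rho)=x_\rho(q\rho x_\rho^{-q}-1)$. In that range we therefore have
$$q\rho x_\rho^{-q}<1,\qquad e^{-1}\le x_\rho<e^{-1/q}.\tag{13}$$

**Theorem 4.1.** *Let $g>0$ and $\mu\to0$, with $K$ varying arbitrarily.*

1. *If $\limsup\rho<1/(eq)$, then eventually every global minimizer is an $m$-ETF, with*
$$m\sim\min\{K,\;x_\rho M\}.$$
*If also $\limsup K/M<1/e$, then $m=K$.*
2. *If $\liminf\rho>1/(eq)$, then eventually the trivial configuration is the only global minimizer.*

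*Proof of part 1.* Passing to subsequences, assume that $\rho\to\rho_0$ and $K/M\to k_0\in[0,\infty]$.

Suppose first that $k_0=0$. By (4) and (9), $J\ge U_m-C_0\mu(K-m)$, and this also holds for $m=0$. By (7),
$$V_K=U_K\le U_m-\mu(K-m)\Big(\log\frac M{e(K+1)}-o(1)\Big).$$
The logarithm diverges, so $J\le V_K$ forces $m=K$. Lemma 4.3 then applies.

From now on let $k_0>0$, so that $K\to\infty$. If $k_0<\infty$, then $\rho_0=0$.

*Step 1: the number of learned classes.* Put $x_*=\min(k_0,x_{\rho_0})$. Comparison with the ETF on $\min(K,\lceil x_*M\rceil)$ classes gives
$$J\le\mu M\big(\Phi_{\rho_0}(x_*)+o(1)\big)\to-\infty .$$
By (2), this excludes $m=0$. Now (11) gives $m,\ell=O(M)$, and hence $\rho':=\kappa(1-\bar\eta)N/(\mu M^q)\to\rho_0$. Dividing (11) by $\mu M$ and using (1),
$$\frac mX\,\Phi_{\rho'}\Big(\frac XM\Big)+\frac\Theta{2M}|\bar w|^2\le\Phi_{\rho_0}(x_*)+o(1).$$
We have $m\le\Theta\le X\le K$. The point $x_*$ is the unique minimizer of $\Phi_{\rho_0}$ subject to $x\le k_0$, and its value is negative. Therefore
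$$m\sim\Theta\sim X\sim x_*M,\qquad\bar w\to0 .$$

*Step 2: the other classes have probability exactly zero.* We compare (9) with $V_m$ term by term. First, (4) gives
$$m[u(\Theta)-u(m)]\ge(1-o(1))\mu t .$$

Second, let $\omega=q\rho_0x_*^{-q}$, which is less than one by (13). Convexity and (1) give
$$\begin{aligned}
NP-(K-m)m\psi(1/m)&\ge-\frac{K\psi'(1/m)}m(t+\ell)-\ell m\psi(1/m)\\
&\ge-(\omega+o(1))\,\mu\,(t+\ell).
\end{aligned}$$

Third, for $i\in Q$, apply Jensen's inequality with weights $\theta_j/\Theta$ to the denominator of $p_i$:
$$p_i=\frac{\nu_ie^{\langle w_i,h_i-h\rangle}}{\sum_j\nu_je^{\langle w_j,h_i-h\rangle}}\le\frac{\nu_i}{\tau\Theta}\,e^{\langle w_i-\bar w,\,h_i-h\rangle}=O\Big(\frac{\nu_i}{\tau\Theta}\Big).$$
If $\nu_i\le\tau\sqrt\Theta$, this is $o(\mu)\theta_i$. Otherwise $p_i\le2\mu/g=o(\mu)\log(\nu_i/\tau)$. Hence $\sum_{i\in Q}\phi(p_i)\ge-o(\mu)(t+Y)$.

Substituting these three bounds into (9) yields
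$$0\ge J-V_m\ge(1-\omega-o(1))\,\mu\,(t+\ell+Y).$$
Thus $t=\ell=0$, which means that $\pi$ is supported on $S$. By Lemma 4.3, the minimizer is an $m$-ETF.

Finally, if $k_0<1/e$, then (7) gives $V_K<U_m\le V_m$ for every $m<K$. So $m=K$. ∎

*Proof of part 2.* Here $\kappa>0$. If the trivial configuration is the unique minimizer, it remains so when $\mu$ increases. For fixed $K$, $\rho$ is continuous in $\mu$ and tends to $0$ with $\mu$. We may therefore decrease $\mu$ so that $\rho$ equals a constant $\rho_0>1/(eq)$.

Then $M=K^{1/q+o(1)}$ and $\mu\asymp1/\log K$. Call a quantity *negligible* if it is $O(K^{-\epsilon})$ for some fixed $\epsilon>0$. The quantities $M/K$ and $K\psi(1/K)$ are negligible. So are $K\psi'(1/K)/M$ and $J_0/M$, because $2-q<1/q$.

Define
$$\tilde\psi(z)=\psi(z)-\psi(1/K)-\psi'(1/K)(z-1/K)\ge0,$$
and let $\tilde P_k=\sum_j\tilde\psi(f_{jk})=P_k-K\psi(1/K)$. At a minimizer,
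$$0\ge J-J_0=\sum_k\big(\tilde P_k+\phi(p_k)+\mu E_k\big)-K\phi(1/K).\tag{14}$$

*Step 1: $m+\ell=O(1/\mu)$.* For $m=0$ this follows from (2) and (14). Let $m\ge1$. Since $J_0=o(\mu M)$, (11) gives $m,\ell=O(M)$, and so $N\sim K$.

The first claim of Lemma 4.4 gives $P\ge K\psi(1/K)+m\tilde\psi(1/X)$. Also $\tilde\psi(z)\ge\psi(z)-\psi'(1/K)z$. Writing $x=X/M$ and using $1/x\le1+x^{-q}$, we get
$$NP\ge K^2\psi(1/K)+\mu m(\rho_0-o(1))x^{-q}-o(\mu)(m+\ell).$$
Insert this into (9), and use (3), (6) and $m\log(X/\Theta)\le\ell$. The result is
$$\mu m\big[\log x+(\rho_0-o(1))x^{-q}-o(1)\big]+\frac{\mu\ell}2\le\Delta,\tag{15}$$
where
$$\Delta=\frac{\mu m}\Theta\log\frac{eg\Theta}\mu+K\phi(1/K)-\sum_{i\in Q}\phi(p_i).$$
By (12), the bracket is at least $\delta_0(1+x^{-q})$ for a constant $\delta_0>0$. By (2) and (4), $\Delta=O(1)$. Hence $m$, $\ell$ and $x^{-q}$ are all $O(1/\mu)$. In particular $\Theta=X-\ell\ge M^{1-o(1)}$, so the first term of $\Delta$ is negligible.

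*Step 2: the classes in $Q$ gain almost nothing.* By Step 1 and (14), $\sum_k(\tilde P_k+\mu E_k)=O(1/\mu)$. Hence some $k\in Q$ has negligible $P_k$. By (1), $\max_if_{ik}$ is negligible, and so $\sum_{i\in Q}f_{ik}\ge1/2$.

For $i\in Q$, let $\hat\pi_i=\pi_i/\pi(Q)$. Then $\hat\pi_i\le2e^{4D}f_{ik}$, so $\gamma=\max_i\hat\pi_i$ is negligible. With $\hat w=\sum_{i\in Q}\hat\pi_iw_i$, Jensen's inequality and the boundedness of the vectors in $Q$ give
$$p_i\le\hat\pi_ie^{\langle w_i-\hat w,h_i\rangle}\le\hat\pi_i\big(1+O(|w_i-\hat w|^2+|h_i|^2)\big).$$
Therefore
$$\max_{i\in Q}p_i=O(\gamma),\qquad\sum_{i\in Q}p_i\le1+O(\gamma)\sum_{i\in Q}E_i.\tag{16}$$

*Step 3: the minimizer is trivial.* We have $\phi(z)\ge\phi'(0)z-\kappa z^q$ and $K\phi(1/K)\le\phi'(0)+O(1/K)$. If $m\ge1$, then (16) and $\sum_kE_k=O(\mu^{-2})$ bound $\Delta$ above by a negligible quantity. This contradicts $\Delta\ge\delta_0\mu$ from (15). Hence $m=0$.

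The function $R(\cdot,k)$ is strictly convex. Its tangent at the uniform vector gives
$$J-J_0\ge-|\phi'(1/K)|\Big(\sum_kp_k-1\Big)+\mu\sum_kE_k\ge\frac\mu2\sum_kE_k .$$
The last step uses (16) on $Q$, and $|\phi'(1/K)|\,p_k\le\mu E_k/2$ on $B$. Thus all vectors vanish. Equality in the tangent bound forces $\pi$ to be uniform. ∎

**Parameter Analysis.** Let $K\to\infty$ and $\mu=\xi/\log K$. Then $c=c_\infty+O(1/K)$ for a constant $c_\infty$, and $M\asymp\mu K^{c_\infty/\xi}$. Hence $\rho\to0$ if $\kappa=0$ or $\xi<qc_\infty$, and $\rho\to\infty$ otherwise. This proves the table in Section 1, where $c$ stands for $c_\infty$. When $\xi>c_\infty$ and $\rho\to0$, the count is
$$m\sim\frac\mu g\,e^{c/\mu-2}.$$

As $\rho$ increases to $1/(eq)$, $x_\rho$ tends to $e^{-1/q}$. The number of classes lost at the jump is therefore asymptotically
$$(q\kappa K/\mu)^{1/q}\sim(\kappa K\log K/c_\infty)^{1/q}.$$
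For the default AMSE with $q=2$, we have $c=2a\lambda-1$ and $g=2(a\lambda-1)$. The jump then has size $\sqrt{K\log K/(2a(1-\eta)-1)}$.

The full simplex can already be suboptimal for small $K$. Take $L=1-f_y$, $\eta=0$, $K=10$ and $\mu=0.2$. The best $10$-ETF has $J\approx-1.57$, while the best $6$-ETF has $J\approx-1.81$.

### 4.4 Joint Asymmetric Loss

The NCE loss of class $k$ is
$$\mathrm{NCE}_k=\frac{\log(1/p_k)}{\sum_j\log(1/f_{jk})}.$$
Because NCE is symmetric, the noise multiplies it by $\lambda$ and adds a constant. In our normalization, $\alpha L_{\rm NCE}+L_{\rm AMSE}$ therefore has the objective
$$J_\alpha=J+\alpha\lambda K\sum_k\mathrm{NCE}_k,$$
defined for finite biases.

The new term equals $\alpha\lambda K$ at the trivial configuration. It thus appears to raise the reward for each class from $c$ to $c+\alpha\lambda$. However, almost all of this extra reward can be collected without learning any class.

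**Theorem 4.2.** *Fix $\alpha,\xi>0$, and let $\mu=\xi/\log K$ and $K\to\infty$. Take any configurations with $J_\alpha\le\inf J_\alpha+1$, and let $\hat m=\#\{k:p_k\ge\mu\}$.*

1. *We have $0\le\inf J_\alpha-\min J=O(K^{2/3})$.*
2. *We have $\hat m=O(M+K^{2/3}\log K)$, so $\hat m=o(K)$ when $\xi>c_\infty$. If $\xi<\min(q,3/2)\,c_\infty$, then $\hat m\sim\min(K,M/e)$, as without NCE.*
3. *Some class has $p_k\le\exp\big(-\Omega(K^{1/3}/\log^2K)\big)$.*

*Proof.* (1) Since $\rho$ tends to $0$ or $\infty$, Theorem 4.1 shows that a minimizer of $J$ is an $m$-ETF or is trivial. Relabel the classes so that $\pi_1>0$, and so that $\pi_K=0$ if $\pi$ has a zero. Choose a unit vector $v$ orthogonal to all the $w_k$ and $h_k$.

With $T=K^{4/3}\log K$ and $T'=K^{2/3}\log K$, make two changes:

- Replace $\pi_K$ by $e^{-T}$ and every other zero of $\pi$ by $K^{-2}$, then renormalize.
- Replace $h_K$ by $\sqrt{T'}v$ and $w_1$ by $w_1+\sqrt{T'}v$.

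For each $k<K$, the prediction moves by $O(1/K)$ in $\ell_1$. Hence $J$ increases by at most $\mu T'+O(1)=O(K^{2/3})$.

For $k<K$, the numerator of $\mathrm{NCE}_k$ is $O(\log K)$ and its denominator is at least $T-O(1)$. For $k=K$, the numerator is $O(T)$ and the denominator is $\Omega(KT')$. Thus $K\sum_k\mathrm{NCE}_k=O(K^{2/3})$, which proves part 1. Consequently, the configurations in the theorem satisfy
$$J\le\min J+O(K^{2/3}),\qquad\sum_k\mathrm{NCE}_k=O(K^{-1/3}).\tag{17}$$

(2) Let $S=\{k:p_k\ge\mu\}$ and $m'=\#\{k:p_k>1-\mu^2\}$. The bounds (2) still hold outside $S$, and $P_k\ge K\psi(1/K)$. So the classes outside $S$ contribute at least $J_0-o(\mu)\hat m-O(1)$ to $J$.

Suppose that $\hat m\ge2$. By (8), the classes in $S$ contribute at least $\sum_{k\in S}F(p_k)$, where
$$F(p)=\chi(p)+\mu\frac{\hat m-1}{\hat m}\log\frac{(\hat m-1)p}{1-p}.$$
On $[1/2,1)$, the calculation in Lemma 4.2 gives $F\ge u(\hat m)-o(\mu)$. On $[\mu,1/2]$, the same bound holds because $\chi\ge-c+g/2$ there and $\mu\log\mu\to0$. For $p>1-\mu^2$, direct substitution gives $F(p)\ge u(\hat m)+\mu$. Hence
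$$J\ge J_0+\mu\hat m\Big(\log\frac{\hat m}M-o(1)\Big)+\mu m'-O(1).\tag{18}$$
This also holds for $\hat m\le1$. Together with (17) and $\min J\le J_0$, it proves the first bound on $\hat m$.

Now let $\xi<\min(q,3/2)c_\infty$ and $m_*=\min(K,M/e)$. Then $\rho\to0$ and $K^{2/3}=o(\mu m_*)$. Use $\min J\le V_{\lceil m_*\rceil}$ and $J_0\ge-O(1)$ in (17) and (18) to get
$$\hat m\log\frac{\hat m}M+m'\le m_*\log\frac{m_*}M+o(m_*).$$
The function $x\log(x/M)$ has second derivative $1/x$ and is minimized on $[0,K]$ at $m_*$. Therefore $\hat m\sim m_*$ and $m'=o(m_*)$.

(3) The proof of part 2 gives $m'=o(K)$ for every $\xi$. So at least $K/2$ of the NCE numerators are at least $\mu^2$. By (17), at least $K/4$ of these classes have $\mathrm{NCE}_k=O(K^{-4/3})$. Their denominators are therefore $\Omega(\mu^2K^{4/3})$.

Since $R$ is bounded, $\sum_kE_k=O(K/\mu)$. The first two steps of (8), applied to all $K$ classes, give
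$$\sum_k\log\frac1{p_k}\ge\frac1K\sum_{j,k}\log\frac1{f_{jk}}-\sum_kE_k=\Omega(\mu^2K^{4/3}).$$
Dividing by $K$ proves the claim. ∎

For $\xi<c_\infty$, AMSE alone yields the full simplex. Adding any fixed positive amount of NCE destroys it once $K$ is large.

## 5. Conclusion

The asymmetric condition makes the clean label optimal for each input, but it does not make every class worth learning. With learned features, AMSE selects a simplex on a predictable number of classes, and its passive term sets how small that number can become before learning stops. NCE does not prevent this, because suppressing a single class inflates its denominator on all other inputs.

These results are asymptotic in $\mu$ and leave open the critical case $\rho\to1/(eq)$. They assume an unpenalized bias and concern the expected risk under symmetric noise. We report no experiments and make no claim about the solutions reached by finite training, where NCE may still help.
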